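# Approximate Cross-validation: Sharp Guarantees for Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate cross-validation (ACV) replaces each leave-one-out refit of a regularized empirical risk minimizer by one Newton or proximal Newton step. Wilson, Kasy, and Mackey (2020) bounded the distance between the estimators tuned by ACV and by exact cross-validation (CV). Their bound is $O(1/n)$ for smooth penalties under a separation condition and $O(1/\sqrt n)$ otherwise, and they left open whether the latter can be improved for non-smooth penalties. Assuming one more derivative, we obtain three improvements: (i) a deterministic, non-asymptotic $O(n^{-2})$ bound for smooth penalties under separation; (ii) a generic $O(n^{-3/2})$ bound without separation, for both smooth and polyhedral penalties; (iii) an $O_p(n^{-2})$ bound without separation for the Lasso, elastic net, and SLOPE. Examples show that (i), (iii), and the smooth case of (ii) are sharp, and that (i) fails without the extra derivative.

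## 1 Introduction

Leave-one-out CV (Stone, 1974) requires $n$ refits for each value of a regularization parameter $\lambda$. Newton-step and infinitesimal jackknife approximations avoid those refits (Beirami et al., 2017; Giordano et al., 2019; Rad and Maleki, 2020). Most of their theory concerns *model assessment*, the accuracy of the approximate criterion at a given $\lambda$. This includes recent high-dimensional results for non-smooth penalties (Auddy et al., 2024; Bellec, 2026). For *model selection*, one must instead compare the estimators obtained by minimizing the exact and approximate criteria.

The best general rates we know for this comparison are those of Wilson, Kasy, and Mackey (2020), henceforth WKM. For non-smooth penalties their rate is $1/\sqrt n$, which is as large as the statistical error. They ask whether it improves generically when the minimizers of the loss and the penalty are separated, and whether it improves in probability. We answer both questions for polyhedral penalties and also sharpen the smooth guarantees.

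- For *smooth penalties under separation*, we improve the deterministic selection bound from $O(1/n)$ to $O(n^{-2})$, with sharp dependence on the separation (Thm. 3).
- *Without separation*, we improve $O(n^{-1/2})$ to $O(n^{-3/2})$ outside a null set of limiting configurations (Thms. 4 and 7).
- For *polyhedral penalties and i.i.d. data*, we improve $O(n^{-1/2})$ to $O_p(n^{-2})$ (Thm. 8). The leave-one-out fits need not share a support.

WKM compare the values of the two criteria, which loses a square root when passing to minimizers. We compare their slopes.

**Notation.** Norms are Euclidean or operator norms. For a function on an interval, $\|\cdot\|_{C^k}$ is the largest supremum norm of its derivatives of orders $0,\dots,k$. For $B\succ0$ and an affine space $V$ whose directions have basis matrix $U$, let $B_V^{-1}=U(U^\top BU)^{-1}U^\top$. We write $\operatorname{ri}$ for relative interior. Positive constants $c,C$ may change from line to line.

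## 2 Exact and Approximate Cross-validation for Regularized ERM

Given data $z_1,\dots,z_n$, a loss $\ell$, and a convex penalty $\pi:\mathbb R^d\to\mathbb R$, write
$$\ell_i=\ell(z_i,\cdot),\qquad L=\tfrac1n\textstyle\sum_i\ell_i,\qquad L_i=L-\tfrac1n\ell_i .$$
Let $\hat\beta(\lambda)$ minimize $L+\lambda\pi$ and let $\hat\beta_{-i}(\lambda)$ minimize $L_i+\lambda\pi$. The approximate leave-one-out estimator $\tilde\beta_{-i}(\lambda)$ minimizes
$$\langle\nabla L_i(q),\beta-q\rangle+\tfrac12(\beta-q)^\top H_i(q)(\beta-q)+\lambda\tilde\pi(\beta),\qquad q=\hat\beta(\lambda).\tag{1}$$
Here $H_i$ is $\nabla^2L_i$ (Newton step) or $\nabla^2L$ (infinitesimal jackknife, IJ). The function $\tilde\pi$ is $\pi$ itself (ProxACV) or, for smooth $\pi$, its second-order Taylor polynomial at $q$ (ACV). Define
$$\mathbf{CV}(\lambda)=\tfrac1n\textstyle\sum_i\ell_i(\hat\beta_{-i}(\lambda)),\quad \mathbf A(\lambda)=\tfrac1n\sum_i\ell_i(\tilde\beta_{-i}(\lambda)),\quad R(\lambda)=L(\hat\beta(\lambda)).$$

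We tune over $\Lambda=[0,\bar\lambda]$ with $0<\bar\lambda\le\infty$. At $\lambda=\infty$, every penalty term is replaced by the constraint $\beta\in\arg\min\pi$. We assume that the minimizers in these definitions exist. For any global minimizers $\lambda_{\mathbf A},\lambda_{\mathbf{CV}}$ over $\Lambda$, chosen measurably when the data are random, the *selection error* is
$$\mathcal E_n=\|\hat\beta(\lambda_{\mathbf A})-\hat\beta(\lambda_{\mathbf{CV}})\|.$$

## 3 Approximating Cross-validation with Smooth Penalties

The upper bounds in this section hold for all four versions of $\mathbf A$.

### 3.1 Optimizer Path Comparison

Our basic tool is a differentiated form of the optimizer comparison in WKM (Lem. 1).

**Lemma 1 (Optimizer path comparison).** *Let $k\in\{1,2\}$. Let $\mathcal G(x,t)$ be a gradient field in $x$ on a convex set, with $\partial_x\mathcal G\succeq\mu I$ and with all derivatives of $\partial_x\mathcal G$ of order at most $k$ continuous and bounded by $B$. Let $x,\tilde x$ be $C^k$ curves in that set whose derivatives of orders $1,\dots,k$ are bounded by $B$. If $\mathcal G(x(t),t)=0$ and $\mathcal G(\tilde x(t),t)=e(t)$, then*
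$$\tilde x-x=\Big(\int_0^1\partial_x\mathcal G(x+s(\tilde x-x),t)\,ds\Big)^{-1}e,$$
*and $\|(\tilde x-x)^{(j)}(t)\|\le C(\mu,B)\sum_{l\le j}\|e^{(l)}(t)\|$ for each $j\le k$.*

### 3.2 Model Assessment

WKM (Thm. 2) show that $|\mathbf A-\mathbf{CV}|=O(n^{-2})$. The same accuracy holds for slopes.

**Theorem 2 (ACV-CV slope error).** *Suppose Assumps. 1 and 2 below hold, and $\|\hat\beta(\lambda)-\hat\beta(0)\|\le r/2$ on $[0,\lambda_1]$, where $\lambda_1<\infty$. There is $C=C(\mu,M,r,\max(\lambda_1,1))$ such that, for $n\ge C$,*
$$\|\mathbf A-\mathbf{CV}\|_{C^1[0,\lambda_1]}\le C/n^2.$$

Lemma 1 and Thm. 2 are proved in App. A. In the assumptions, $\mathcal B$ is the closed ball of radius $r$ about $\hat\beta(0)$.

**Assumption 1 (Local regularity of loss).** Each $\ell_i$ is convex and $C^2$. On $\mathcal B$ it is $C^4$, with $\nabla^2L_i\succeq\mu I$ and $\|\nabla^k\ell_i\|\le M_i$ for $1\le k\le4$. Moreover, $\mu>0$ and $\frac1n\sum_iM_i^3\le M^3$.

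**Assumption 2 (Local regularity of penalty).** The penalty is convex and $C^2$. On $\mathcal B$ it is $C^4$, with $\|\nabla^k\pi\|\le M$ for $1\le k\le4$.

Relative to WKM, we require one more derivative, convex individual losses, and an interval $\Lambda$. On the other hand, our quantitative conditions are local, so losses that are not strongly convex, such as the logistic and Poisson losses, need no domain restriction. Burn (2020) uses derivatives of ACV to optimize hyperparameters, and Thm. 2 bounds the error in the first derivative.

### 3.3 Model Selection

Following WKM, we measure separation by $\rho=\|\nabla\pi(\hat\beta(0))\|$.

**Theorem 3 (Sharp ACV-CV selection error).** *Under Assumps. 1 and 2, there are constants $C_0,C$, depending only on $(\mu,M,r)$, such that*
$$\rho\ge \frac{C_0}{\sqrt n}\quad\Longrightarrow\quad \mathcal E_n\le\frac{C}{n^2\rho}.$$

The proof is in App. B. The corresponding bound of WKM (Thm. 7) has order $1/(n\rho)$, so Thm. 3 gains a factor of $n$ throughout its range.

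When $\rho$ has order $n^{-1/2}$, the criteria can be multimodal, and WKM (Thm. 6) give $O(n^{-1/2})$. A factor of $n$ can still be gained generically, as we show in App. C.

**Theorem 4 (Generic ACV-CV selection error).** *Let $\pi$ be convex and $C^4$, and let Assump. 3 below hold. If $\beta^*$ minimizes $\pi$, suppose $\nabla^2\pi(\beta^*)$ is nonzero, and positive definite when $\bar\lambda=\infty$. Then, for all $y$ outside a Lebesgue-null set determined by $(\pi,\Lambda,\beta^*,H,\Sigma)$,*
$$\mathcal E_n=O(n^{-3/2}).$$

**Assumption 3 (Convergent datasets).** The objects $d,\pi,\Lambda,\beta^*$ are fixed, and a sequence of datasets satisfies Assump. 1 with fixed $(\mu,M,r)$ for large $n$. With $g_i=\nabla\ell_i(\hat\beta(0))$,
$$\sqrt n(\hat\beta(0)-\beta^*)\to y,\qquad\nabla^2L(\hat\beta(0))\to H,\qquad\tfrac1n\textstyle\sum_ig_ig_i^\top\to\Sigma\succ0.$$

The closest work after WKM is Adusumilli, Kasy, and Wilson (working paper). They show that CV converges uniformly to Stein's unbiased risk estimate, that the global minimum of this limit is generically well separated, and hence that the tuning parameters converge. For our question, such a first-order result corresponds to $\mathcal E_n=o_p(n^{-1/2})$. We follow their strategy of passing to a limit criterion with a generically unique minimum; the higher-order rates are new. Dæhlen, Hjort, and Hobæk Haff (2026) also prove first-order equivalences between smooth tuning rules, and they compare the $\lambda$-derivatives of leave-one-out and full-data fits at order $1/n$.

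### 3.4 Failure Modes

The next two examples, analyzed in App. F, use the Newton-step criterion with $\pi(\beta)=\beta^2/2$ and $\Lambda=[0,\infty]$.

**Proposition 5.** *Let $\ell(z,\beta)=e^\beta-z\beta$. Let two thirds of the data equal $e^\rho-1$ and one third equal $e^\rho+2$. There are absolute constants $c,C$ such that $\mathcal E_n\ge c/(n^2\rho)$ whenever $C/\sqrt n\le\rho\le c$.*

Thus Thm. 3 is sharp in both $n$ and $\rho$. Taking $\rho=y/\sqrt n$ for any $y\ge C$ shows that Thm. 4 is sharp as well.

**Proposition 6.** *Let $\ell(z,\beta)=\frac12(\beta-z)^2+\frac1{2n^3}\sin(n(\beta-1))$, with the data evenly split between $0$ and $2$. Then $\rho\to1$ and $n\mathcal E_n$ has a positive limit.*

This family meets the conditions of WKM (Thm. 7) uniformly in $n$. Some additional smoothness is therefore necessary for any rate better than $1/n$.

## 4 Proximal ACV

We now let $\mathbf A$ be ProxACV or its IJ version.

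### 4.1 Model Selection

**Theorem 7 (Generic ProxACV-CV selection error).** *Suppose Assump. 3 holds with $\max_iM_i\le M$, and Assump. 4 below holds. Then $\mathcal E_n=O(n^{-3/2})$ for all $y$ outside a Lebesgue-null set determined by $(\pi,\beta^*,H,\Sigma)$.*

**Theorem 8 (Sharp probabilistic ProxACV-CV selection error).** *Under Assumps. 4 and 5 below, $\mathcal E_n=O_p(n^{-3/2})$. If, in addition, $\langle p,\nabla\ell(Z,\beta^*)\rangle$ has no atoms for every $p\ne0$, then*
$$\mathcal E_n=O_p(n^{-2}).$$

The proofs are in Apps. D and E.

**Assumption 4 (Polyhedral penalty).** We have $\pi=\pi_0+\psi$, where $\pi_0$ is a nonzero polyhedral seminorm and $\psi$ is a positive semidefinite quadratic form that vanishes wherever $\pi_0$ does.

**Assumption 5 (Random sampling).** The objects $d,\pi,\Lambda$ are fixed, and the data are i.i.d. copies of $Z$ in a Borel space. Each $\ell(z,\cdot)$ is convex and $C^2$. Near $\beta^*$ it is $C^4$, with derivatives of orders $1$ to $4$ bounded uniformly in $z$. The score $\nabla\ell(Z,\beta^*)$ has mean zero and covariance $\Sigma\succ0$, and $H=\mathbb E\nabla^2\ell(Z,\beta^*)\succ0$.

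Assump. 4 covers the Lasso, fused and generalized Lasso, elastic net, SLOPE, and $\ell_\infty$ penalties. It does not cover the group Lasso or nuclear norm, for which we do not improve the bound of WKM (Thm. 12). The no-atom condition holds, for example, in logistic regression with a bounded covariate vector that has a density. Any number of coordinates of $\beta^*$ may vanish.

Both tuned estimators are within $O_p(n^{-1/2})$ of the risk minimizer $\beta^*$. The second part of Thm. 8 therefore implies that their population risks differ by $O_p(n^{-5/2})$, where the earlier bound gives $O_p(n^{-1})$.

The difficulty is that CV can be minimized next to a knot of the solution path. There the leave-one-out fits have different supports, and the slope of CV has many jumps of order $1/n$. We show that only $O(\sqrt n)$ fits differ in support from the full fit, and that the relevant exact and approximate jumps lie within $O(n^{-2})$ of each other. The randomness of a single observation then rules out a nearly vanishing one-sided slope at the minimizer.

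### 4.2 Failure Modes

The following examples use ProxACV with $\pi=\|\cdot\|_1$ and $\Lambda=[0,\infty]$, and are analyzed in App. F. The first shows that Thm. 8 is sharp.

**Proposition 9.** *If $\ell(z,\beta)=e^\beta-z\beta$ and $Z$ is uniform on $[0,1]$, then $n^2\mathcal E_n\to1/2$ almost surely.*

The second adapts the multimodality example of WKM (Prop. 13). It shows that separation does not remove the exceptional set in Thm. 7.

**Proposition 10.** *Let $\ell(z,\beta)=\frac12\|\beta-z\|^2$ on $\mathbb R^2$, with the data evenly split among the four points $(1\pm1,\ y_n/\sqrt n\pm1)$. There is a sequence $y_n\to1$ for which some choice of minimizers has $\sqrt n\,\mathcal E_n\to\sqrt2$, although $\|\hat\beta(0)-\hat\beta(\infty)\|\ge1$.*

## A Proof of Lemma 1 and Thm. 2: ACV-CV slope error

The identity in Lemma 1 is the fundamental theorem of calculus. The averaged matrix is at least $\mu I$ and has $k$ bounded derivatives in $t$, so its inverse is bounded in $C^k$. The Leibniz rule gives the estimates. ∎

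We prove Thm. 2 in a form that also applies on the faces of a polyhedral penalty. Under Assump. 1, $M_i/n\le Mn^{-2/3}$. On $\mathcal B$, the derivatives of $L$ and $L_i$ of orders $1$ to $4$ are bounded by $M$, and $\nabla^2L\succeq\mu I$.

Let $\varphi$ satisfy Assump. 2, let $t\ge0$ range over a bounded interval, and let $w(t)\ge0$ be $1$ or $1-t$. Put $m=wL+t\varphi$ and $m_i=wL_i+t\varphi$, and suppose $w\mu I+t\nabla^2\varphi\succeq cI$ on $\mathcal B$.

Let $b(t)$ and $b_i(t)$ minimize $m$ and $m_i$ over an affine space $V$. Let $\tilde b_i(t)$ minimize over $V$ the model of $m_i$ formed as in (1), expanded at a $C^1$ curve $q(t)$ with bounded derivative. Define $R^V,\mathbf{CV}^V,\mathbf A^V$ from $b,b_i,\tilde b_i$ as in Sec. 2.

**Lemma 11 (Proximity of paths).** *Suppose $\|b-\hat\beta(0)\|\le r/2$, $\|q-b\|$ is at most a sufficiently small constant, and $n\ge C$. Put*
$$\bar J_i=\Big(\int_0^1\nabla^2m_i(b+s(b_i-b))\,ds\Big)_V^{-1},\quad\bar g_i=\int_0^1\nabla\ell_i(b+s(b_i-b))\,ds,\quad\epsilon_i=\|b_i-q\|+\frac{M_i}n.$$
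*Then*
$$b_i-b=\tfrac wn\bar J_i\nabla\ell_i(b),\qquad\|b_i-b\|_{C^2}\le CM_i/n,\tag{2}$$
$$\|\tilde b_i-b_i\|\le C\epsilon_i^2,\qquad\|\tilde b_i'-b_i'\|\le C\epsilon_i(\epsilon_i+\|b_i'-q'\|)\quad\text{pointwise},\tag{3}$$
$$n(\mathbf{CV}^V-R^V)=\tfrac wn\textstyle\sum_i\bar g_i^\top\bar J_i\nabla\ell_i(b),\qquad\|\mathbf{CV}^V-R^V\|_{C^2}\le C/n.\tag{4}$$
*If $q=b$, then also*
$$\|\mathbf A^V-\mathbf{CV}^V\|_{C^1}\le C/n^2.\tag{5}$$

*Proof.* Project all gradients onto the directions of $V$. The gradient of $m_i$ at $b$ is $-w\nabla\ell_i(b)/n$, so convexity and local strong convexity place $b_i$ within $CM_i/n$ of $b$. Implicit differentiation bounds the first two derivatives of $b$ and $b_i$. Lemma 1 with $k=2$ gives (2). Since $\ell_i(b_i)-\ell_i(b)=\langle\bar g_i,b_i-b\rangle$ and $\|\bar g_i\|_{C^2}\le CM_i$, we obtain (4).

Put $\delta=b_i-q$. The gradient of the model at $b_i$ is
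$$e=-\int_0^1(1-s)\nabla^3f(q+s\delta)[\delta,\delta]\,ds+w\,(H_i-\nabla^2L_i)(q)\,\delta,\tag{6}$$
where $f=wL_i$ for ProxACV and $f=m_i$ for ACV. The matrix $H_i-\nabla^2L_i$ is $0$ or $\nabla^2\ell_i/n$. Hence $\|e\|\le C\epsilon_i^2$, and the fourth-derivative bounds give $\|e'\|\le C\epsilon_i(\epsilon_i+\|\delta'\|)$. In particular, $\tilde b_i$ is interior to $\mathcal B$, and implicit differentiation bounds $\tilde b_i'$. Lemma 1 with $k=1$, applied to the model, gives (3).

If $q=b$, then (2) and (3) yield $\|\tilde b_i-b_i\|_{C^1}\le CM_i^2/n^2$. Therefore $\|\ell_i(\tilde b_i)-\ell_i(b_i)\|_{C^1}\le CM_i^3/n^2$, and averaging gives (5). ∎

Thm. 2 is (5) with $V=\mathbb R^d$, $w=1$, and $\varphi=\pi$.

## B Proof of Thm. 3: Sharp ACV-CV selection error

Throughout the remaining appendices, $\Phi$ denotes either $\mathbf{CV}$ or $\mathbf A$, and $\beta_i$ denotes its $i$-th leave-one-out estimator. The next lemma holds for any convex $\pi$ and uses only the first two derivatives in Assump. 1.

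**Lemma 12 (Localization).** *Let $n\ge C$.*

1. *If $\|\hat\beta(\lambda)-\hat\beta(0)\|\le r/2$, then $\|\beta_i(\lambda)-\hat\beta(\lambda)\|\le M_i/(\mu n)$.*
2. *We have $\Phi\ge R$. If $\lambda$ minimizes $\Phi$, then $\|\hat\beta(\lambda')-\hat\beta(0)\|\le C/\sqrt n$ for all $\lambda'\le\lambda$.*

*Proof.* The objective defining $\beta_i$ is convex, is $\mu$-strongly convex on $\mathcal B$, and has the subgradient $-\nabla\ell_i(\hat\beta)/n$ at $\hat\beta=\hat\beta(\lambda)$. This gives the first claim.

For every $\lambda$, the subgradient inequality gives $\langle\nabla\ell_i(\hat\beta),\beta_i-\hat\beta\rangle\ge0$. Convexity of $\ell_i$ then gives $\Phi\ge R$. At a minimizer, $R(\lambda)\le\Phi(0)\le R(0)+C/n$ by the first claim. Comparing the optimality inequalities at two values of $\lambda$ shows that $R$ is nondecreasing. Convexity and local strong convexity of $L$ finish the proof. ∎

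We also use the following fact. If $t_1,t_2$ minimize $C^1$ functions $f_1,f_2$ over an interval on which $f_1''\ge\kappa>0$, then
$$|t_1-t_2|\le\kappa^{-1}\sup|f_1'-f_2'|.\tag{7}$$
Indeed, the first-order conditions give $\kappa(t_2-t_1)^2\le f_1'(t_2)(t_2-t_1)\le(f_1'-f_2')(t_2)(t_2-t_1)$.

Now put $\lambda_1=\max(\lambda_{\mathbf A},\lambda_{\mathbf{CV}})$ and $b=\hat\beta$. Since $\rho\le M$, a large $C_0$ forces $n$ to be large. By Lemma 12, on $[0,\lambda_1]$ we have
$$\rho/2\le\|\nabla\pi(b)\|\le2\rho,\qquad\|\nabla L(b)\|\le C/\sqrt n.$$
In particular $\lambda_1<\infty$, and stationarity gives $\lambda_1\rho/2\le C/\sqrt n$. So $\lambda_1\le1$ for large $C_0$.

Implicit differentiation of $\nabla L(b)+\lambda\nabla\pi(b)=0$ gives $c\rho\le\|b'\|\le C\rho$ and $\|b''\|\le C\rho$. By (4),
$$\mathbf{CV}''=\nabla^2L(b)[b',b']+\langle\nabla L(b),b''\rangle+O(1/n).$$
The last two terms are $O(\rho^2/C_0)$. For large $C_0$, therefore,
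$$c\rho^2\le\mathbf{CV}''\le C\rho^2\quad\text{on }[0,\lambda_1].\tag{8}$$
Thm. 2 and (7) give $|\lambda_{\mathbf A}-\lambda_{\mathbf{CV}}|\le C/(n\rho)^2$. Multiplying by $\sup\|b'\|\le C\rho$ proves the theorem. ∎

## C Proof of Thm. 4: Generic ACV-CV selection error

If $\nabla\pi(\beta^*)\ne0$, Thm. 3 applies. Otherwise let $Q=\nabla^2\pi(\beta^*)$, reparametrize by $t=\lambda/(1+\lambda)\in[0,\bar t]$, and put $B_t=(1-t)H+tQ\succ0$. After shrinking $r$ and enlarging $M$, we are in the setting of App. A with $w=1-t$ and $V=\mathbb R^d$.

**The limit criterion.** The gradient of $m$ at $\beta^*$ is $(1-t)\nabla L(\beta^*)$, and $\sqrt n\nabla L(\beta^*)\to-Hy$. Thus $b$ stays near $\beta^*$, and Lemma 1 with $\tilde x\equiv\beta^*$ gives $\|b-\beta^*\|_{C^2}=O(n^{-1/2})$. By (2), the same holds for every $b_i$.

The averaged Hessians in Lemmas 1 and 11 therefore converge to $B_t$ in $C^2$, uniformly in $i$. Also, $\bar g_i$ and $\nabla\ell_i(b)$ differ from $g_i$ by $O(M_i/\sqrt n)$ in $C^2$. Consequently $\sqrt n(b-\beta^*)\to u(t)=(1-t)B_t^{-1}Hy$ in $C^2$, and (4) gives
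$$n(\mathbf{CV}-R(0))\to S=x+T\quad\text{in }C^2,$$
where
$$x(t)=\tfrac12(u-y)^\top H(u-y),\qquad T(t)=(1-t)\operatorname{tr}(B_t^{-1}\Sigma).$$
By (5), $n\|\mathbf A-\mathbf{CV}\|_{C^1}=O(1/n)$.

**Generic nondegeneracy.** Exclude the null set $\{Qy=0\}$. In coordinates with $H=I$ and $Q=\operatorname{diag}(\omega_j)$,
$$x(t)=\frac12\sum_jy_j^2\Big(\frac{t\omega_j}{1-t+t\omega_j}\Big)^2,\qquad T'(0)=-\sum_j\omega_j\Sigma_{jj}<0.$$
So $x'>0$ on $(0,\bar t]$, and $0$ does not minimize $S$.

Replacing $y$ by $\sqrt\theta y$ replaces $S$ by $\theta x+T$. The function $\theta\mapsto\min_t(\theta x+T)$ is concave and has supergradient $x(t_*)$ for every minimizer $t_*$. Hence $t_*$ is unique for all but countably many $\theta$. By Sard's theorem, almost every $\theta$ is also a regular value of $-T'/x'$, and then $S'(t_*)=0$ implies $S''(t_*)>0$. The exceptional set of $y$ is semialgebraic, hence measurable, and is null by polar integration.

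**Conclusion.** For other $y$, both minimizers converge to $t_*$. If $S'(t_*)\ne0$, then $t_*=\bar t$ and both eventually equal $\bar t$. Otherwise (7), applied near $t_*$, shows that they differ by $O(1/n)$. Since $\|b'\|=O(n^{-1/2})$, the theorem follows. ∎

## D Proof of Thm. 7: Generic ProxACV-CV selection error

Piecewise linearity of the limit path is classical (e.g., Tibshirani and Taylor, 2011). For the Lasso, so is the fact that its unbiased risk estimate is minimized at a knot (Zou et al., 2007). We derive the versions we need before comparing slopes in App. D.4.

### D.1 The limit path

Move the origin to $\beta^*$. Near the origin, $\pi=\sigma+\psi$ up to a constant, where $\sigma$ is the support function of the polytope $K=\partial\pi(\beta^*)$. For a nonempty face $F$ of $K$, define
$$N_F=\{u:F\subseteq\partial\sigma(u)\},\qquad V_F=\operatorname{span}N_F=(F-F)^\perp,$$
$$J_F=H_{V_F}^{-1},\qquad T_F=\operatorname{tr}(J_F\Sigma),\qquad\gamma_F=v^\top J_Fv\quad(\text{any }v\in F).$$

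Call $F$ *flat* if $\gamma_F=0$, that is, if its affine hull contains $0$. In the original coordinates there are two cases.

- If $\pi(\beta^*)>0$, then $\langle v,\beta^*\rangle=\pi_0(\beta^*)+2\psi(\beta^*)>0$ for all $v\in K$. No face is flat.
- If $\pi(\beta^*)=0$, then $K=\partial\pi_0(0)\ne\{0\}$ is symmetric, so $0\in\operatorname{ri}K$. Only $K$ is flat, and $V_K=\arg\min\pi$.

Let $u(\tau)$ minimize $\frac12(u-y)^\top H(u-y)+\tau\sigma(u)$. For $\tau>0$, put $v(\tau)=H(y-u(\tau))/\tau\in\partial\sigma(u(\tau))$. Both maps are continuous. Say that $\tau$ has *type* $(F,G)$ if $v(\tau)\in\operatorname{ri}F$ and $\partial\sigma(u(\tau))=G$. Equivalently, $F\subseteq G$ and $y/\tau$ lies in the convex set $\operatorname{ri}N_G+H^{-1}\operatorname{ri}F$, which has codimension $\dim G-\dim F$.

Every pair $(u,v)$ sufficiently near $(u(\tau),v(\tau))$ with $v\in\partial\sigma(u)$ satisfies
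$$F\subseteq\partial\sigma(u)\subseteq G.\tag{9}$$
Indeed, vertices outside $G$ remain suboptimal, and faces not containing $v(\tau)$ are at positive distance from it.

Exclude those $y$ at which $\sigma$ is not differentiable. Also exclude the linear span of $N_G+H^{-1}F$ for each $F\subsetneq G$ for which that span is proper. For the remaining $y$, a type with $F\ne G$ can occur only if $\dim G=\dim F+1$, and only at a single $\tau$. Call these values *knots*, and write them as $\tau_1<\dots<\tau_k$, with $\tau_0=0$ and $\tau_{k+1}=\infty$.

By (9), the type on $(\tau_l,\tau_{l+1})$ is a constant $(F_l,F_l)$, and $F_0$ is a vertex. At a knot of type $(F,G)$, the two adjacent faces belong to $\{F,G\}$. They differ, because each type occupies an interval. If $K$ is flat, it is the last face, since $V_K+H^{-1}\operatorname{ri}K$ is a convex neighborhood of $0$.

On segment $l$, for $v\in F_l$, we have $u(\tau)=J_{F_l}(Hy-\tau v)$. The function $x(\tau)=\frac12(u-y)^\top H(u-y)$ has derivative $\tau\gamma_{F_l}$ there. Put
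$$s_l=x(\tau_l)+T_{F_l},\qquad0\le l\le k.$$
The numbers $x(\tau_l)$ are distinct. Replacing $y$ by $\sqrt\theta y$ multiplies them by $\theta$ and preserves the faces. So the $s_l$ are distinct outside a further semialgebraic null set, which we exclude. Let $s_j$ be the smallest.

### D.2 The criteria along the path

Write $\lambda=\tau/\sqrt n$. The estimates below are uniform in $i$ and in bounded $\tau$.

Any full-data, leave-one-out, or approximate estimator $\beta$ is $O(n^{-1/2})$, by local strong convexity and Lemma 12. Its optimality condition reads $\tau v=H(y-u)+o(1)$, with $u=\sqrt n\beta$ and $v\in\partial\sigma(u)$. Strong monotonicity gives $u=u(\tau)+o(1)$. For $\tau$ bounded away from zero, we also get $v=v(\tau)+o(1)$. Thus (9) applies to all these estimators. For $\tau$ near zero, they all have face $F_0$.

For a face $F$, apply Lemma 11 with $V=V_F$, $w=1$, and $\varphi=\langle v,\cdot\rangle+\psi$, where $v\in F$. Mark the resulting objects by a superscript $F$. An estimator with face $F$ equals the corresponding restricted minimizer. Since $b^F=O(n^{-1/2})$, implicit differentiation in $\lambda$ gives
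$$\begin{gathered}(b^F)'=-J_Fv+o(1),\qquad(R^F)''=\gamma_F+o(1),\\ (R^F)'=\lambda\big[\nabla\varphi^\top(\nabla^2m)_{V_F}^{-1}\nabla\varphi\big](b^F)=\lambda(\gamma_F+o(1)).\end{gathered}\tag{10}$$

**Away from knots.** On segment $l$ at a fixed distance from the knots, (4) and (5) give
$$n(\Phi-R(0))=x(\tau)+T_{F_l}+o(1).\tag{11}$$

**Near a knot of type $(F,G)$.** Let $\nu\in V_F$ be orthogonal to $V_G$ and point into $N_F$, scaled so that $\nu^\top J_F\nu=1$. Put $p=J_F\nu$ and $a_i=\langle p,g_i\rangle$. The vector $p$ is $H$-orthogonal to $V_G$ and satisfies $p^\top Hp=1$. Hence
$$J_F-J_G=pp^\top.\tag{12}$$

Near $\operatorname{ri}N_G$, the cone $N_F$ coincides with the half-space $\{\beta\in V_F:\langle\nu,\beta\rangle\ge0\}$, and $\sigma=\langle v,\cdot\rangle$ on $N_F$ for $v\in F$. By (9) and convexity, each estimator therefore minimizes its smooth objective, with penalty $\varphi$, over this half-space. It equals the $F$-restricted minimizer when that point is feasible, and the $G$-restricted minimizer otherwise.

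Let $\eta,\eta_i\ge0$ be the multipliers of this constraint for $\hat\beta,\beta_i$. Define
$$\xi=n(\langle\nu,\hat\beta\rangle-\eta),\qquad\xi_i=n(\langle\nu,\beta_i\rangle-\eta_i),\qquad d_i=n(\beta_i-\hat\beta)=O(1).$$
Subtracting the stationarity equations gives $d_i=J_Fg_i+n(\eta_i-\eta)p+o(1)$. Complementary slackness gives $\xi_+=n\langle\nu,\hat\beta\rangle$ and $(\xi_i)_+=n\langle\nu,\beta_i\rangle$. Taking the inner product with $\nu$ and using (12), we find
$$\xi_i=\xi+a_i+o(1),\qquad d_i=J_Gg_i+\big((\xi+a_i)_+-\xi_+\big)p+o(1).\tag{13}$$
Since $n(\Phi-R)=\frac1n\sum_i\langle g_i,d_i\rangle+o(1)$,
$$n(\Phi-R(0))=x(\tau)+T_G+\Psi_n(\xi)+o(1),\qquad\Psi_n(\xi)=\tfrac1n\textstyle\sum_ia_i\big((\xi+a_i)_+-\xi_+\big).\tag{14}$$

Every summand of $\Psi_n$ is nonnegative. The $a_i$ are bounded, sum to zero, and have mean square tending to $p^\top\Sigma p>0$. So $\Psi_n(\xi)\ge\frac1n\sum_i(a_i)_+^2\ge c$ for $\xi\ge0$. As $\Psi_n$ is uniformly Lipschitz, there is $c_1>0$ such that, for large $n$,
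$$\Psi_n(\xi)\ge c_1\quad\text{for all }\xi\ge-c_1.\tag{15}$$

### D.3 Locating the minimizers

We may assume that the minimizers have bounded $\tau$. If $K$ is not flat, then $0\notin K$, and this follows from stationarity and Lemma 12. If $K$ is flat, all estimators eventually lie in $\arg\min\pi$ at $\tau=\tau_k+1$, and they do not change as $\lambda$ increases further.

By (11), $\limsup_n\min n(\Phi-R(0))\le s_j$. Consider a limit point of the minimizing $\tau$.

- If it is $0$, then (11) forces $j=0$.
- If it is interior to a segment, then (11) forces that segment to be segment $j$ and $F_j$ to be flat.
- Suppose it is a knot $\tau_l$. Since $x(\tau_l)+T_{F_{l-1}}>s_{l-1}\ge s_j$, (14) forces $l=j$, $G=F_j$, and $\Psi_n(\xi)\to0$. By (15), eventually $\xi<-c_1$, so $\hat\beta=b^G$.

If $F_j$ is flat, both selected estimators thus eventually minimize $L$ over $V_K$, and $\mathcal E_n=0$. If $j=0$, both criteria are given by the face $F_0$ on an interval containing the minimizers. Then (4), (5), (7), and (10) give $\mathcal E_n=O(n^{-2})$.

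### D.4 Comparing slopes at a knot

It remains to treat the case in which both minimizing values of $\tau$ approach a knot of type $(F,G)=(F_{j-1},F_j)$ with $\gamma_G>0$. Fix $v\in F$ and put $\zeta=\langle p,v\rangle$. On segment $j-1$, the positive function $\langle\nu,u(\tau)\rangle$ has slope $-\zeta$ and tends to zero at $\tau_j$. Hence $\zeta>0$.

Order the minimizers as $\lambda^-\le\lambda^+$, call their criteria $\Phi^-,\Phi^+$, and put $\Delta=\lambda^+-\lambda^-$. The function $h=\langle\nu,b^F\rangle$ is decreasing and is negative at both minimizers. So $\hat\beta=b^G$ on a neighborhood of $[\lambda^-,\lambda^+]$, and $\mathcal E_n\le C\Delta$. We use Lemma 11 there with $q=b^G$.

For either criterion, let $\beta_i^F,\beta_i^G$ be its restricted leave-one-out estimators, and define
$$h_i=\langle\nu,\beta_i^F\rangle,\qquad D_i=\frac{d}{d\lambda}\big[\ell_i(\beta_i^F)-\ell_i(\beta_i^G)\big].$$
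Superscripts $\pm$ indicate the criterion. Since $\epsilon_i=O(n^{-1/2})$, (2), (3), (10), and (12) give
$$h_i'=-\zeta+o(1),\qquad D_i=-\zeta a_i+o(1).\tag{16}$$
Put $S^-=\{i:h_i^-(\lambda^-)>0\}$ and $S^+=\{i:h_i^+(\lambda^+)\ge0\}$. The right derivative $X^-$ of $\Phi^-$ at $\lambda^-$ and the left derivative $X^+$ of $\Phi^+$ at $\lambda^+$ satisfy
$$X^\pm=(\Phi^{\pm,G})'(\lambda^\pm)+\frac1n\sum_{i\in S^\pm}D_i^\pm(\lambda^\pm),\qquad X^+\le0\le X^-.\tag{17}$$

**Few fits have face $F$.** For $i\in S^-$ we have $\xi_i>0$ and $\xi<-c_1$. By (13) and (16), $D_i^-(\lambda^-)\le-c$. The first term of (17) is $O(n^{-1/2})$ by (4), (5), and (10). Therefore $|S^-|=O(\sqrt n)$.

**The jumps are close.** For $i\in S^+$, the $F$-restricted estimator of $\Phi^+$ at $\lambda^+$ is its actual leave-one-out estimator. It is thus within $O(1/n)$ of $q$. By (3), the exact and approximate $F$-restricted estimators differ by $O(1/n)$. On the face $F$ we consequently have
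$$\epsilon_i(\lambda^+)=O(1/n),\qquad\epsilon_i=O(1/n+\Delta)\ \text{ on }[\lambda^-,\lambda^+].$$
Applying (3) again, and using that the exact $D_i$ are uniformly Lipschitz, gives
$$|h_i^--h_i^+|(\lambda^+)\le Cn^{-2},\qquad|D_i^-(\lambda^-)-D_i^+(\lambda^+)|\le C(1/n+\Delta).$$

**Conclusion.** Suppose $\Delta>C_1n^{-2}$ for a sufficiently large constant $C_1$. The preceding bound and (16) imply $S^+\subseteq S^-$. Indices in $S^-\setminus S^+$ contribute negatively to $X^-$. Subtracting in (17) and using (4), (5), and (10), we obtain
$$0\le X^--X^+\le-\tfrac12\gamma_G\Delta+Cn^{-2}+Cn^{-1/2}(1/n+\Delta).$$
We have shown that, for large $n$,
$$\Delta\le C_1n^{-2}\qquad\text{or}\qquad\Big[\ \Delta+|X^-|+|X^+|\le Cn^{-3/2}\ \text{ and }\ |S^\pm|\le C\sqrt n\ \Big].\tag{18}$$
Either alternative proves the theorem. ∎

## E Proof of Thm. 8: Sharp probabilistic ProxACV-CV selection error

### E.1 Reduction to Thm. 7

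Classical M-estimation theory (van der Vaart, 1998, Sec. 5.6) and convexity give $\sqrt n(\hat\beta(0)-\beta^*)\Rightarrow Y\sim N(0,H^{-1}\Sigma H^{-1})$. The two matrices in Assump. 3 converge in probability.

Apply the Skorokhod representation to these three statistics, and draw each dataset from its conditional law given them. Each dataset retains its i.i.d. law, and Assump. 3 holds almost surely with $y=Y$. Since $Y$ has a density, Thm. 7 gives $\mathcal E_n=O_p(n^{-3/2})$.

For the second claim, only the case of App. D.4 needs attention. There are finitely many types. Fix one, $(F,G)$, that occurs with positive probability, and fix any deterministic sequence $\kappa_n\to\infty$. Let $\mathcal A_n$ be the event that $Y$ leads to this case and type and that $n^2\Delta>\kappa_n$. It suffices to prove $\mathbb P(\mathcal A_n)\to0$.

All estimates below are on $\mathcal A_n$, with almost surely finite constants. The vectors $\nu,p$ and the numbers $\zeta,\gamma_G>0$ are now nonrandom. Put $\lambda=\lambda_{\mathbf{CV}}$, and let $h_i,D_i$ refer to exact CV. By (18),
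$$n(\mathbf{CV}^G)'(\lambda)+\sum_{i\in S}D_i(\lambda)=o(1),\qquad1\le|S|=O(\sqrt n),\tag{19}$$
where $S$ is $\{i:h_i(\lambda)>0\}$ or $\{i:h_i(\lambda)\ge0\}$. The set is nonempty because the first term is at least $c\sqrt n$.

### E.2 Isolating one observation

Let $a(z)=\langle p,\nabla\ell(z,\beta^*)\rangle$ and $\bar a=\operatorname{ess\,sup}a(Z)\in(0,\infty)$. By (2),
$$nh_i(\lambda)=nh(\lambda)+a(z_i)+o(1).$$
For each $\varepsilon>0$, a fixed positive fraction of the $a(z_i)$ exceed $\bar a-\varepsilon$ with probability tending to one. Since $1\le|S|=o(n)$, we have $nh(\lambda)=O(1)$ and $nh(\lambda)=-\bar a+o_p(1)$. As $a(Z)$ has no atom at $\bar a$, we may discard the event $1\in S$.

Let $\lambda^\circ$ be the smallest nonnegative zero of $h_1$, and let $\beta^\circ=b_1^F(\lambda^\circ)=b_1^G(\lambda^\circ)$. By (16), $\lambda-\lambda^\circ=O(1/n)$ and
$$n(\lambda-\lambda^\circ)=\frac{\bar a-a(z_1)}\zeta+o_p(1).\tag{20}$$
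Let $J_F^\circ,J_G^\circ$ be the inverses of $\nabla^2(L_1+\lambda^\circ\varphi)(\beta^\circ)$ on $V_F,V_G$. Set
$$v^\circ=\nabla\varphi(\beta^\circ),\quad\gamma^\circ=v^{\circ\top}J_G^\circ v^\circ,\quad\zeta^\circ=\frac{\nu^\top J_F^\circ v^\circ}{\nu^\top J_F^\circ\nu},\quad a_i^\circ=\nu^\top J_F^\circ\nabla\ell_i(\beta^\circ)\quad(i\ge2).$$
These quantities depend only on $z_2,\dots,z_n$. They satisfy $\gamma^\circ\to\gamma_G$, $\zeta^\circ\to\zeta$, and $a_i^\circ=a(z_i)+o(1)$.

**The sum in (19).** At $\lambda$, all of $b^F,b^G,b_i^F,b_i^G$ are within $O(1/n)$ of $\beta^\circ$. Their restricted inverse Hessians are within $O(1/n)$ of $J_F^\circ$ or $J_G^\circ$, respectively. As in (12), $J_F^\circ-J_G^\circ=J_F^\circ\nu\nu^\top J_F^\circ/(\nu^\top J_F^\circ\nu)$. Hence (2) and implicit differentiation give, for $i\ge2$,
$$nh_i(\lambda)=nh(\lambda)+a_i^\circ+O(1/n),\qquad D_i(\lambda)=-\zeta^\circ a_i^\circ+O(1/n).$$
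Let $P_k$ be the sum of the $k$ largest of $a_2^\circ,\dots,a_n^\circ$. The set $S$ indexes the largest $h_i(\lambda)$, so
$$\sum_{i\in S}D_i(\lambda)=-\zeta^\circ P_{|S|}+O(|S|/n)=-\zeta^\circ P_{|S|}+o(1).\tag{21}$$

**The first term in (19).** By (10) and (20),
$$n(R^G)'(\lambda)=n\lambda\big(\gamma^\circ+O(1/n)\big)=n\lambda^\circ\gamma^\circ+\frac{\gamma_G}\zeta\big(\bar a-a(z_1)\big)+o_p(1).\tag{22}$$
Differentiating the identity in (4), with $\dot u=-J_Gv$ and all derivatives evaluated at $\beta^*$, gives
$$n(\mathbf{CV}^G-R^G)'(\lambda)=\frac1n\sum_i\nabla\ell_i^\top J_G\Big(2\nabla^2\ell_i\,\dot u-\big(\nabla^3L[\dot u]+\nabla^2\psi\big)J_G\nabla\ell_i\Big)+o(1).$$
By the law of large numbers, this converges in probability to a constant.

### E.3 Putting the pieces together

Combining this limit with (19), (21), and (22), there is a function $W$ of $z_2,\dots,z_n$ such that
$$\frac{\gamma_G}\zeta a(z_1)=W-\zeta^\circ P_{|S|}+o_p(1)\quad\text{on }\mathcal A_n.$$
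Define $\mathcal P=\{W-\zeta^\circ P_k:1\le k\le n^{2/3}\}$ if these points are well defined and at least $\zeta\bar a/2$ apart. Otherwise put $\mathcal P=\emptyset$. The largest $n^{2/3}$ of the $a_i^\circ$ all tend to $\bar a$ in probability, so $\mathbb P(\mathcal A_n\cap\{\mathcal P=\emptyset\})\to0$.

The set $\mathcal P$ is independent of $z_1$. Because $a(Z)$ is bounded, only boundedly many points of $\mathcal P$ lie within distance $1$ of the range of $\gamma_Ga(Z)/\zeta$. Conditioning on $z_2,\dots,z_n$ gives, for every $\varepsilon\in(0,1)$,
$$\limsup_n\mathbb P(\mathcal A_n)\le C\sup_{s\in\mathbb R}\mathbb P\big(|\gamma_Ga(Z)/\zeta-s|\le\varepsilon\big),$$
with $C$ nonrandom. The right side tends to zero with $\varepsilon$, because $a(Z)$ has no atoms. ∎

## F Proofs of Props. 5, 6, 9, and 10

Overbars in this appendix denote averages over $i$.

### F.1 Proof of Props. 5 and 9

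Take $\ell(z,\beta)=e^\beta-z\beta$, bounded data, and a penalty $\varphi$ with constant second derivative $\omega$. Put $\alpha=e^b+\lambda\omega$. Equations (2) and (6) give, in $C^1$,
$$b_i-b=\frac{e^b-z_i}{n\alpha}+O(n^{-2}),\qquad\tilde b_i-b_i=\frac{e^b(b_i-b)^2}{2\alpha}+O(n^{-3}).$$
Therefore $\mathbf{CV}-R=T/n+O(n^{-2})$ and $\mathbf A-\mathbf{CV}=E/n^2+O(n^{-3})$ in $C^1$, where
$$T=\frac{\overline{(e^b-z)^2}}\alpha,\qquad E=\frac{e^b\,\overline{(e^b-z)^3}}{2\alpha^3}.$$
Since $R'(0)=0$, both minimizers are positive for large $n$ if $T'(0)\le-c$. Both are then stationary points, so
$$\mathbf{CV}'(\lambda_{\mathbf{CV}})-\mathbf{CV}'(\lambda_{\mathbf A})=E'(\lambda_{\mathbf A})/n^2+O(n^{-3}).\tag{23}$$

For Prop. 5, $\hat\beta(0)=\rho$, and the second and third central moments of the data both equal $2$. On $[0,1]$ we have $\|b\|_{C^1}=O(\rho)$. Thus $T'(0)=-2+O(\rho)$ and $E'=3(1+\lambda)^{-4}+O(\rho)$. By App. B, both minimizers lie in $[0,1]$. Equations (8) and (23) give $|\lambda_{\mathbf A}-\lambda_{\mathbf{CV}}|\ge c/(n\rho)^2$. Since $b'\le-c\rho$, the claim follows.

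For Prop. 9, $\hat\beta(0)\to-\log2$ almost surely. By Lemma 12, both minimizers are $O(n^{-1/2})$, and in this range all estimators are negative. So $\varphi(\beta)=-\beta$ and $\alpha=e^b=\bar z+\lambda$. The uniform law has mean $1/2$, variance $1/12$, and third central moment zero. Uniformly in this range,
$$T'\to-\tfrac13,\qquad E'\to\tfrac12,\qquad\mathbf{CV}''\to2,\qquad b'\to2.$$
Now (23) gives $n^2|\lambda_{\mathbf A}-\lambda_{\mathbf{CV}}|\to1/4$, and hence $n^2\mathcal E_n\to1/2$. ∎

### F.2 Proof of Prop. 6

Here $b=\hat\beta(\lambda)=1/(1+\lambda)+O(n^{-2})$. Lemma 12 confines both minimizers to $\lambda=O(n^{-1/2})$. Put $s=n\lambda$ and write $\beta_i-b=\ell_i'(b)/(n\alpha_i)$. For ACV, $\alpha_i=L_i''(b)+\lambda$. For CV, $\alpha_i$ is the average of $L_i''+\lambda$ between $b$ and $\beta_i$.

We have $\overline{\ell_i'(b)^2}\ge1$ and $\alpha_i\le1+(s+1)/n$. Convexity of the losses therefore gives
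$$n^2\big(\Phi-\tfrac12-\tfrac1n\big)\ge s^2/4-s-C$$
in this range. For bounded $s$,
$$R=\tfrac12+\frac{s^2}{2n^2}+O(n^{-3}),\qquad\ell_i'(b)=\pm1-\frac sn+O(n^{-2}),\qquad\alpha_i=1+O(1/n),$$
$$\overline{\alpha_i}=1+\frac{s-1+\frac\kappa2\sin s}n+O(n^{-2}).$$
Here $\kappa=1$ for ACV and $\kappa=\sin1$ for CV, since $\frac12\int_{-1}^1\sin(s-u)\,du=\sin1\,\sin s$. Taylor expansion gives $\Phi-R=\frac1n\overline{\ell_i'(b)^2/\alpha_i}+\frac1{2n^2}+O(n^{-3})$. Hence, locally uniformly,
$$n^2\big(\Phi-\tfrac12-\tfrac1n\big)\to\tfrac12s^2-s+\tfrac32-\tfrac\kappa2\sin s.$$

The lower bound keeps the minimizing $s$ bounded. The limit is strictly convex, and its minimizer solves $s-1=\frac\kappa2\cos s$. This solution lies in $[\frac12,\frac32]$, where $\cos s>0$, so it differs for the two values of $\kappa$. Since $b=1-s/n+O(n^{-2})$, the claim follows. ∎

### F.3 Proof of Prop. 10

The loss is quadratic, so $\mathbf A=\mathbf{CV}$. Let $y_n\to\upsilon\in[\frac12,\frac32]$. App. D.2 applies with $\beta^*=(1,0)$, $y=(0,\upsilon)$, and $H=\Sigma=I$, since it does not use distinctness of the $s_l$. There is one knot, at $\tau=\upsilon$, where $T_F$ drops from $2$ to $1$. Also $x(\tau)=\frac12(\tau^2+\min(\tau,\upsilon)^2)$.

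Large $\tau$ can be ignored because $\mathbf{CV}\ge R$ and $R$ is nondecreasing. By (11) and (14), the minima of $n(\mathbf{CV}-R(0))$ over $\tau\le\frac14$ and over $\tau\ge\frac14$ converge to
$$2\qquad\text{and}\qquad\min\big(2+\tfrac1{16},\,1+\upsilon^2\big),$$
respectively. For fixed $n$, both minima are continuous in $y_n$. For large $n$, their order at $y_n=\frac12$ is the opposite of their order at $y_n=\frac32$. So some $y_n$ makes them equal, and the limits force $y_n\to1$.

The two resulting global minimizers have $\tau\to0$ and $\tau\to1$. Their rescaled estimators converge to $(0,1)$ and $(-1,0)$, which are $\sqrt2$ apart. ∎
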